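# Exact convergence rates of hierarchical expected improvement at a nondegenerate minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical expected improvement (HEI) method of Chen, Mak and Wu integrates out the variance of a Gaussian process, and has a polynomial convergence guarantee under a data-size-dependent prior. We determine how far this guarantee can be improved at an individual objective. We assume a Matérn-type kernel of smoothness $\nu>2$, bounded length-scales and exact acquisition maximization. The objective lies in the kernel's function space and has a unique, nondegenerate interior minimizer that is never evaluated exactly. In dimension $d<2\nu$, the optimization gap $r_n$ is then at most $n^{-(\nu/d-1/2)n}e^{O(n)}$, and a lower bound of the same form holds just before every improvement. This limit is caused by the Student tails, since Gaussian expected improvement with a fixed variance attains $\exp(-cn^{2\nu/d})$. We also obtain matching bounds in higher dimensions and for prior scales growing like any larger power of $n$. Finally, we address the authors' question about their $\gamma$-stability condition. Under the same assumptions, their method violates it for every $\gamma$, and enforcing it gives $\limsup n^{2/d}r_n\asymp\gamma^{2/\nu}$.

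*Keywords:* Bayesian Optimization, Expected Improvement, Gaussian Process, Hierarchical Modeling, Lower Bounds.

## 1 Introduction

Bayesian optimization uses a probabilistic model to choose evaluation points for the problem
$$x^*=\operatorname*{argmin}_{x\in\Omega}f(x),\qquad \Omega\subset\mathbb R^d .$$
We take evaluations to be noiseless, and measure progress by the gap $r_n=\min_{i\le n}f(x_i)-f(x^*)$.

A standard rule is the expected improvement (EI) of Jones et al. (1998). With a maximum likelihood variance it can fail to converge, which Bull (2011) repaired by inflating the variance. Chen, Mak and Wu (2019), hereafter CMW, instead give the variance an inverse-Gamma prior whose scale $b$ grows linearly in $n$. This data-size-dependent method, HEI-DSD, has a Student predictive distribution. For kernel smoothness $\nu>1$ they prove $r_n=O(n^{-1/d})$. They also state the rate $O(n^{-\nu/d})$ under a $\gamma$-stability condition, which they support empirically, and they ask how the rate depends on $\gamma$.

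The exponent $\nu/d$ is optimal over a ball of objectives (Bull, 2011), and fixed-prior EI attains it (Vazquez and Petit, 2026). Worst-case rates therefore say little about the effect of the hierarchical model. We study instead a fixed objective with a unique, nondegenerate interior minimizer. For $\nu>2$, under the assumptions of Section 3, we prove the following rates.

| Method | Gap $r_n$ |
|---|---|
| HEI-DSD, $d<2\nu$ | $n^{-(\nu/d-1/2)n}\,e^{O(n)}$ |
| HEI-DSD, $d\ge 2\nu$ | $\exp\{-\Theta(n^{2\nu/d})\}$ |
| Gaussian EI, fixed or inflated variance | $\exp\{-\Theta(n^{2\nu/d})\}$ |
| HEI-DSD with $\gamma$-stability enforced | $\Theta(\gamma^{2/\nu}n^{-2/d})$ |

Each entry is an upper bound for all large $n$. It is also a lower bound for infinitely many $n$, unless the run evaluates $x^*$ exactly. Thus HEI-DSD is far faster than its published guarantee, yet for $d<2\nu$ it is asymptotically slower than the variance inflation it was designed to replace.

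Section 2 describes the method and earlier results. Section 3 gives the lower bound and the matching upper bound, Section 4 treats stability, and Section 5 concludes. Proofs are in the Appendix.

## 2 Background and Motivation

### 2.1 Gaussian Process Modeling

The model for $f$ is a Gaussian process with mean $p(x)^\top\vartheta$ and covariance $\sigma^2K_\theta$. Here $p=(p_1,\dots,p_q)^\top$ are basis functions, and
$$K_\theta(x,z)=K_0\big((x_1-z_1)/\theta_1,\dots,(x_d-z_d)/\theta_d\big).$$
Given evaluations on $X_n=\{x_1,\dots,x_n\}$ and length-scales $\theta_n$, let $\hat f_n$ be the universal kriging predictor and $\sigma^2s_n^2$ its variance. Let $\hat\sigma_n^2$ be the maximum likelihood estimate of $\sigma^2$, and $y_n^*$ the smallest observed value.

### 2.2 Hierarchical Expected Improvement

HEI uses a flat prior on $\vartheta$ and the prior $\sigma^2\sim\mathrm{IG}(a,b)$. Put
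$$a_n=a+\frac{n-q}2,\qquad b_n=b+\frac{n\hat\sigma_n^2}2,\qquad \sigma_n^2=\frac{b_n}{a_n}.$$
At *step $n$*, the method takes $x_{n+1}$ to be any maximizer over $\Omega$ of
$$\mathrm{HEI}_n(x)=\mathbb E\big(y_n^*-\hat f_n(x)-\sigma_ns_n(x)T\big)_+,\tag{1}$$
where $T$ is a Student variable with $2a_n$ degrees of freedom.

HEI-DSD uses $b=\kappa n$ with $\kappa>0$. A constant $b$ covers the Student EI of Benassi et al. (2011). The numbers $a$ and $\kappa$ may be estimated from the initial data, as in CMW. By *Gaussian EI* we mean (1) with $T$ standard normal and $\sigma_n$ specified directly.

### 2.3 Existing results and limitations

The rates of Bull (2011), CMW and Vazquez and Petit (2026) are polynomial for Matérn kernels. Faster rates near a quadratic optimum are known for other algorithms, such as the branch-and-bound method of de Freitas et al. (2012).

The closest work on individual objectives concerns the cumulative regret of fixed-prior EI. Wang et al. (2026) give a one-dimensional example where it is linear. Liu (2026) bounds the number of visits near an optimum; for quadratic growth, this assumes that the optimum belongs to the initial design. These results do not determine the gap of a run that has yet to find the optimum.

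We borrow several tools. The bump-function estimate and elementary EI inequalities come from Bull (2011). Lemma 4 is a local form of the Gram determinant bound of Vazquez and Petit (2026), which builds on greedy approximation theory (DeVore et al., 2013). Comparisons of the ratio of gap to standard deviation also appear in Liu (2026), as does, for a different acquisition function, the comparison of a query with later queries.

## 3 Convergence Analysis

We make one assumption on the model and one on the objective.

**Assumption 1.** The domain $\Omega$ is convex and compact with nonempty interior. The Fourier transform of $K_0$ is bounded above and below by positive multiples of $(1+|\xi|^2)^{-\nu-d/2}$, where $2<\nu<\infty$. The length-scales $\theta_n$ are arbitrary elements of a fixed compact box in $(0,\infty)^d$. The basis functions lie in the reproducing kernel Hilbert space $\mathcal H$ of $K_\theta$ on $\Omega$, and are linearly independent on the initial design of $n_0\ge q+2$ distinct points. The hyperparameter $a>0$ does not vary with $n$.

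As a set, $\mathcal H$ does not depend on $\theta$, and its elements are twice continuously differentiable. The Matérn-$5/2$ kernel used in CMW's experiments is covered. A *model constant* is one that depends only on the domain, kernel, box, basis and initial design.

**Assumption 2.** The objective $f\in\mathcal H$ has a unique global minimizer $x^*$. This point is interior to $\Omega$, and $\nabla^2f(x^*)$ is positive definite.

Other local minima are unrestricted. Define
$$\Delta(x)=f(x)-f(x^*),\qquad V=\int_\Omega\Delta(x)^{-d/\nu}\,dx,\qquad Z_n=(n/V)^{\nu/d}.$$
The integral is finite because $\nu>2$. Call step $n$ *improving* if $r_{n+1}<r_n$.

Our first result limits the speed of HEI, however its prior scale is tuned.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $b$ depend arbitrarily on $n$ and the data, subject to $\inf_nb_n>0$. There are a model constant $C_0$ and a number $J<\infty$ such that, at every sufficiently late improving step,*
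$$r_n\ge n^{-J}\Big(1+\frac{C_0Z_n^2}{b_n}\Big)^{-n/2}.\tag{2}$$
*If $x^*$ is never evaluated, then (2) holds for infinitely many $n$, and*
$$\liminf_{n\to\infty}\frac{\log(1/r_n)}{n\log n}\le\frac\nu d .$$

The proof is in Appendix A.3. Any $n$ points leave a hole where the Student tail keeps HEI above a quantity of the form (2). An improving step can occur only if the largest HEI value is at most a polynomial multiple of $r_n$.

The next result shows that this bound is attained.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and $b=\kappa n^\beta$ with $\kappa>0$. Suppose that either*

1. *$1\le\beta<1+2\nu/d$; or*
2. *$0\le\beta<1$, $\beta>1-\nu/d$, and some evaluated point has $\Delta\le\eta_f$, where $\eta_f>0$ depends only on $f$ and $\Omega$.*

*Then there is a model constant $c_0>0$ such that, for all large $n$,*
$$r_n\le\Big(1+\frac{c_0Z_n^2}{b_n}\Big)^{-n/2}.\tag{3}$$

The proof is in Appendix A.4. Its main point is that only $O(\log n)$ of the last $n/2$ evaluations fall very close to $x^*$. The rate is set by the cost of ruling out the rest of the domain.

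Consider HEI-DSD with $d<2\nu$, on a run that never evaluates $x^*$. Since $b_n\sim\kappa n$, the two theorems give
$$C_0^{-1/2}\sqrt\kappa\,V^{\nu/d}\le\limsup_{n\to\infty}n^{\nu/d-1/2}\,r_n^{1/n}\le c_0^{-1/2}\sqrt\kappa\,V^{\nu/d}.$$
For $d\ge2\nu$ they give the second row of the table. When $\nu>d$, case 2 with $\beta=0$ shows that the constant $\nu/d$ in Theorem 1 is also sharp.

Replacing the Student tail by a Gaussian one removes the factorial limit.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and run Gaussian EI with $\sigma_n$ between two positive constants. For some $c,C>0$, we have $r_n\le\exp(-cn^{2\nu/d})$ for all large $n$, and $r_n\ge\exp(-Cn^{2\nu/d})$ at all sufficiently late improving steps.*

This includes Bull's inflated variance $\sigma_n^2=n\hat\sigma_n^2$ whenever $\hat\sigma_{n_0}>0$. For $\nu=5/2$ and $d=2$, it gives $\exp\{-\Theta(n^{5/2})\}$, compared with $n^{-3n/4}e^{O(n)}$ for HEI-DSD.

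A deterministic lower bound must allow for a lucky evaluation at or extremely near $x^*$. A small random perturbation of the objective rules this out and gives the order of $\log(1/r_n)$ at *all* large $n$.

**Theorem 3.** *Suppose Assumption 1 holds. Let $f=f_0+\zeta$, where $f_0\in\mathcal H$ and $\zeta$ is a centered Matérn Gaussian process with positive variance and smoothness $\nu'>\nu+d/2$. Suppose each query is a measurable function of the past data. Almost surely on the event that $f$ satisfies Assumption 2, the point $x^*$ is never evaluated, and*
$$\log\frac1{r_n}=\begin{cases}\Theta\big(n\log(1+n^{2\nu/d-\beta})\big)&\text{for HEI as in case 1 of Theorem 2},\\ \Theta(n^{2\nu/d})&\text{for Gaussian EI as in Proposition 1.}\end{cases}$$

The proof is in Appendix A.5. Assumption 2 is stable under perturbations in $\mathcal H$ of small $C^2$ norm. If $f_0$ satisfies it, the probability of this event therefore tends to one as the variance of $\zeta$ tends to zero.

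## 4 The Stability Condition

CMW's second rate uses the following condition, which comes from Wenzel et al. (2021) and Wynne et al. (2021).

**Condition 1.** For some $\gamma\in(0,1]$ and all $n\ge n_0$, we have $s_n(x_{n+1})\ge\gamma\|s_n\|_\infty$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $x^*$ is never evaluated.*

1. *Every sequence of points satisfying Condition 1 has $0<\limsup_n n^{2/d}r_n<\infty$.*
2. *HEI with $b=\kappa n^\beta$ and $\beta\ge1$ satisfies Condition 1 if and only if $\beta\ge1+2\nu/d$.*

In particular, HEI-DSD violates Condition 1 on these runs. The condition is also incompatible with the rate $O(n^{-\nu/d})$ that it was meant to deliver. Together with Section 3, the proposition determines the rate for every $\beta\ge1$.

The dependence on $\gamma$ remains meaningful if the condition is enforced. Define *stabilized HEI* by maximizing (1) over $\{x:s_n(x)\ge\gamma\|s_n\|_\infty\}$.

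**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $b=\kappa n$. There are $c,C>0$, independent of $\gamma\in(0,1]$, such that every run of stabilized HEI which never evaluates $x^*$ satisfies*
$$c\,\gamma^{2/\nu}\le\limsup_{n\to\infty}n^{2/d}r_n\le C\,\gamma^{2/\nu}.$$

Both proofs are in Appendix A.6. Stable designs are known to be well separated (Wenzel et al., 2021). Theorem 4 identifies the separation near the minimizer as $\gamma^{1/\nu}n^{-1/d}$. It does not conflict with Wynne et al. (2021), whose strategy ends with an unconstrained query at the optimizer of the interpolant.

## 5 Conclusion

At a nondegenerate interior minimum with $\nu>2$, the tail of the predictive distribution governs the speed of HEI. For $d<2\nu$, the data-size-dependent prior gives a factorial rate with exact exponent $\nu/d-1/2$. Enforcing stability reduces this to $n^{-2/d}$.

These results assume exact arithmetic, and the sample size at which they take effect depends on $f$. They make no claim about the small-budget experiments of CMW. Boundary minimizers, multiple global minimizers and $\nu\le2$ are not covered.

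## A Proofs

Constants $c,C,\epsilon>0$ may change between occurrences. They may depend on $f$ and the hyperparameters unless stated otherwise. Statements about steps concern all sufficiently late steps. Write
$$e_n=\max_\Omega\mathrm{HEI}_n,\qquad \underline\sigma_n=\min(1,\sigma_n),\qquad\bar\sigma_n=\max(1,\sigma_n).$$
Assumption 2 and compactness give, on $\Omega$,
$$c|x-x^*|^2\le\Delta(x)\le C|x-x^*|^2,\qquad|\nabla f(x)|\le C|x-x^*|.\tag{4}$$

### A.1 Estimates for the acquisition function

Let $\|\cdot\|$ be the norm of $H^{\nu+d/2}(\mathbb R^d)$, and let $k_x$ represent evaluation at $x$ in this space. The space $\mathcal H$ consists of its restrictions to $\Omega$. The kernel norms $\|\cdot\|_\theta$ are equivalent to the restriction norm, uniformly over the box (Bull, 2011, Lemmas 1–3). Fix an extension of $f$. Since $\nu>2$, the $C^2$ norm of any $g$ is at most $C\|g\|$.

Define
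$$P_X(x)=\sup\{|g(x)|:\|g\|\le1,\ g|_X=0\}=\operatorname{dist}\big(k_x,\operatorname{span}\{k_z:z\in X\}\big),$$
and put $P_n=P_{X_n}$. Enlarging $X$ can only decrease $P_X$. A bump function rescaled to radius $h\le\operatorname{diam}\Omega$ has norm $O(h^{-\nu})$. This fact and the Lipschitz bound give, with model constants,
$$c\operatorname{dist}(x,X_n)^\nu\le P_n(x)\le C\operatorname{dist}(x,X_n)\qquad(x\in\Omega).\tag{5}$$

**Lemma 1.** *There are a model constant $A\ge1$ and a constant $R>0$ such that, for $n\ge m\ge n_0$,*
$$A^{-1}P_n\le s_n\le AP_n,\qquad n\hat\sigma_n^2\le R^2,\qquad m\hat\sigma_m^2\le A\,n\hat\sigma_n^2 .$$
*Moreover, $\hat f_n$ has an extension with $\|\hat f_n\|\le R$ and $\|f-\hat f_n\|\le R$. Hence $|f-\hat f_n|\le RP_n$.*

*Proof.* Let $|g|_\theta$ be the $\|\cdot\|_\theta$-distance from $g$ to the span of the basis functions. These seminorms are uniformly equivalent. Independence of the basis on the initial design gives
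$$\|g\|_\theta\le C\Big(|g|_\theta+\max_{i\le n_0}|g(x_i)|\Big).\tag{6}$$
The predictor $\hat f_n$ minimizes $|g|^2_{\theta_n}$ among interpolants, with minimum $n\hat\sigma_n^2$ (CMW, Appendix A.5). This proves every claim except the comparison of $s_n$ with $P_n$.

For that comparison, let $\lambda_i$ be the kriging weights at $x$ and set $v=K_{\theta_n}(\cdot,x)-\sum_i\lambda_iK_{\theta_n}(\cdot,x_i)$. This function has norm $s_n(x)$ and is orthogonal to the basis. Thus $|g(x)|\le s_n(x)|g|_{\theta_n}$ whenever $g|_{X_n}=0$. By the kriging equations, $v$ agrees on $X_n$ with a combination $p_0$ of the basis functions, and $g=v-p_0$ gives equality. Now apply (6). ∎

Let $\tau_n(z)=\mathbb E(T-z)_+$. This function is decreasing, and $\tau_n(0)\le1$. For each fixed $z$, the values $\tau_n(z)\ge\mathbb P(T\ge z+1)$ are bounded away from zero. When $s_n>0$,
$$\mathrm{HEI}_n=\sigma_ns_n\,\tau_n\Big(\frac{\hat f_n-y_n^*}{\sigma_ns_n}\Big).$$
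Jensen's inequality, subadditivity of the positive part and Lemma 1 give
$$(y_n^*-\hat f_n)_+\le\mathrm{HEI}_n\le(y_n^*-\hat f_n)_++\sigma_ns_n,\tag{7}$$
$$y_n^*-f-RP_n\le\mathrm{HEI}_n\le(y_n^*-f)_++C\bar\sigma_nP_n.\tag{8}$$

Put $F_n(t)=\tau_n(t/\sigma_n)$ and $\psi_n(t)=\frac n2\log\{1+t^2/(2b_n)\}$.

**Lemma 2.** *Suppose $\inf b_n>0$. Uniformly for $t\ge0$ bounded by a fixed power of $n$,*
$$\log F_n(t)=-\psi_n(t)+O(\log n).\tag{9}$$
*For $t\ge4R$, the following also hold.*

*(a) If $P_n(x)\ge\Delta(x)/t$, then $\mathrm{HEI}_n(x)\ge A^{-1}\sigma_nP_n(x)F_n(2At)$.*

*(b) If $P_n(x)\le\Delta(x)/t$ and $\Delta(x)\ge2r_n$, then $\mathrm{HEI}_n(x)\le C\sigma_nF_n(t/(4A))$.*

*Proof.* Let $\phi_k$ be the Student density with $k=2a_n$ degrees of freedom. For $z>0$,
$$\tau_n(z)=\frac{k+z^2}{k-1}\phi_k(z)-z\,\mathbb P(T>z).$$
The derivative of $(k+z^2)\phi_k(z)/(kz)$ is $-(1+z^{-2})\phi_k(z)$. Hence $z\,\mathbb P(T>z)\le(k+z^2)\phi_k(z)/k$, and
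$$\frac{\phi_k(0)}{k-1}\le\tau_n(z)\Big(1+\frac{z^2}k\Big)^{(k-1)/2}\le\frac{k\,\phi_k(0)}{k-1}.$$
Since $k=n+O(1)$ and $k\sigma_n^2=2b_n$, this proves (9).

In case (a), $\hat f_n-y_n^*\le\Delta+RP_n\le2At\,s_n$ at $x$. In case (b), $\hat f_n-y_n^*\ge\Delta-r_n-RP_n\ge\Delta/4\ge t s_n/(4A)$ at $x$. Both claims follow from the monotonicity of $\tau_n$. ∎

Suppose now that $b=\kappa n^\beta$ with $0\le\beta<1+2\nu/d$, so that $b_n\asymp n^\beta$. Since $\log\frac{1+4y}{1+y}\ge c\min(1,y)$, there is $\epsilon>0$ such that
$$\psi_n(2t)-\psi_n(t)\ge n^\epsilon\qquad\text{for }t\asymp n^{\nu/d}.\tag{10}$$

**Lemma 3.** *For such $b$, let $B=16A^2$, let $t\asymp n^{\nu/d}$, and fix $L$. Suppose*
$$P_n(x)\ge\max\{\Delta(x)/t,\ n^{-L}\},\qquad P_n(x')\le\Delta(x')/(Bt),\qquad\Delta(x')\ge2r_n .$$
*Then $\mathrm{HEI}_n(x')<\mathrm{HEI}_n(x)$ for large $n$.*

*Proof.* By Lemma 2, the ratio of the two values is at most $Cn^LF_n(4At)/F_n(2At)$. This tends to zero by (9) and (10). ∎

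### A.2 Counting evaluations

For a cube $Q$ of side $h\le1$, there is a bounded linear map $\pi_Q$ into the polynomials of degree at most $\lfloor\nu\rfloor$ such that
$$|g-\pi_Qg|+h|\nabla(g-\pi_Qg)|\le Ch^\nu\|g\|\qquad\text{on }Q.\tag{11}$$
To see this, take $\|g\|=1$ and split its Fourier transform at $|\xi|=1/h$. By Cauchy–Schwarz, the high-frequency part is $O(h^\nu)$ and its gradient is $O(h^{\nu-1})$. The derivatives of order $j=\lfloor\nu\rfloor+1$ of the low-frequency part are $O(h^{\nu-j})$. Take $\pi_Qg$ to be the Taylor polynomial of that part at the center of $Q$.

Let $M(Q,\varepsilon)$ be the greatest length of a sequence $z_1,\dots,z_N\in Q$ with $P_{\{z_1,\dots,z_{j-1}\}}(z_j)\ge\varepsilon$ for every $j$.

**Lemma 4.** *For a cube $Q$ of side $\rho\le1$,*
$$M(Q,\varepsilon)\le C\big\{\rho^d\varepsilon^{-d/\nu}+1+\log(1/\rho)\big\},\tag{12}$$
*where $C$ depends only on $d$ and $\nu$. For each fixed $\mu<\nu$, the number $M(Q,\rho^\mu)$ stays bounded as $\rho\to0$.*

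*Proof.* Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the Gram matrix of $k_{z_1},\dots,k_{z_N}$. Gram–Schmidt gives $\prod_i\lambda_i\ge\varepsilon^{2N}$. Let $D$ be twice the dimension of the polynomial space in (11).

Divide $Q$ into $\ell^d$ equal cubes. The coefficients of their approximating polynomials are represented by vectors spanning a space of dimension at most $D\ell^d/2$. By (11), each $k_{z_j}$ is within $C(\rho/\ell)^\nu$ of this space. The variational characterization of eigenvalues gives
$$\sum_{j>D\ell^d/2}\lambda_j\le CN(\rho/\ell)^{2\nu}.$$
For $i>D$, choose $\ell=\lfloor(i/D)^{1/d}\rfloor$ to obtain $\lambda_i\le C(N/i)\rho^{2\nu}i^{-2\nu/d}$. For $i\le D$, the trace gives $\lambda_i\le CN/i$. Multiplying these bounds and using $N!\ge(N/e)^N$, we find for $N\ge D$ that
$$\varepsilon\le C\rho^{\nu(1-D/N)}N^{-\nu/d}.$$
If also $N\ge\log(1/\rho)$, then $\rho^{-\nu D/N}\le e^{\nu D}$, which proves (12). For the last claim, fix $N\ge D$ with $\nu(1-D/N)>\mu$. The displayed inequality then fails for $\varepsilon=\rho^\mu$ and small $\rho$. ∎

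**Lemma 5.** *Let $w>0$ be continuous on $\Omega$, let $U\subset\Omega$ be compact with positive volume, and put $W=\int_Uw^{-d/\nu}$. For any sequence of points, the following hold with model constants.*

*(a) For large $n$, some $x\in U$ has $P_n(x)\ge c\,w(x)(W/n)^{\nu/d}$.*

*(b) For small $\varepsilon$, at most $CW\varepsilon^{-d/\nu}$ steps have both $x_{m+1}\in U$ and $P_m(x_{m+1})\ge\varepsilon w(x_{m+1})$.*

*Proof.* (a) Put $h=c'(W/n)^{1/d}$ and $U_i=\{x\in U:|x-x_i|\le h\,w(x)^{1/\nu}\}$. For large $n$, $w$ varies by at most a factor of two on $U_i$. Hence $\int_{U_i}w^{-d/\nu}\le Ch^d$, with $C$ depending only on $d$ and $\nu$. For small $c'$, the sets $U_1,\dots,U_n$ cannot cover $U$. Apply (5) at an uncovered point.

(b) Cover $U$ by the dyadic cubes $Q$ of side $\rho$ that meet it, and put $w_Q=\min_{Q\cap U}w$. Fix $\rho$ so small that $\sum_Q\rho^dw_Q^{-d/\nu}\le2W$. Deleting earlier points only increases $P$, so $Q$ receives at most $M(Q,\varepsilon w_Q)$ of the steps in question. Summing (12) gives $CW\varepsilon^{-d/\nu}+O(1)$ as $\varepsilon\to0$. ∎

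### A.3 Proof of Theorem 1

Choose $\eta_f>0$ so that the set $\{\Delta\le\eta_f\}$ is interior to $\Omega$ and $|\nabla f|^2\ge c\Delta$ on it. This is possible by Assumption 2.

**Lemma 6.** *Suppose $r_n\le\eta_f$, and let $z\in X_n$ satisfy $f(z)=y_n^*$. Then*
$$c\,\underline\sigma_n^2\,r_n\le e_n\le C\bar\sigma_n|x_{n+1}-z|^2 .$$

*Proof.* Put $\omega=\nabla\hat f_n(z)$ and
$$G=\sup\{|\nabla g(z)|:\|g\|\le1,\ g|_{X_n}=0\}.$$
Both are uniformly bounded. For a small fixed $\epsilon$, Taylor's theorem and (7) at $z-\epsilon\omega$ give $e_n\ge c|\omega|^2$.

If $G>0$, choose an admissible $g$ and a unit vector $v$ with $|v\cdot\nabla g(z)|=G$. Choose the sign of $v$ so that $v\cdot\omega\le0$. At $x=z+hv$ with $h=\epsilon\underline\sigma_nG$,
$$P_n(x)\ge Gh-Ch^2\ge Gh/2,\qquad\hat f_n(x)-y_n^*\le Ch^2 .$$
The argument of $\tau_n$ at $x$ is therefore bounded above, so $e_n\ge c\sigma_n\underline\sigma_nG^2$. Since $|\nabla f(z)|\le|\omega|+RG$, the first inequality follows.

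Now put $\delta=|x_{n+1}-z|$. By (7), Taylor's theorem and the identity $\sigma_n/\underline\sigma_n=\bar\sigma_n$,
$$e_n\le|\omega|\delta+C\delta^2+A\sigma_n(G\delta+C\delta^2)\le C\sqrt{e_n\bar\sigma_n}\,\delta+C\bar\sigma_n\delta^2 .$$
Solving for $e_n$ gives the second inequality. ∎

Apply Lemma 5(a) with $U=\Omega$ and $w=\max(\Delta,\eta)$, where $\eta>0$ is so small that $W\ge V/2$. For a model constant $C_1$, some $x$ satisfies
$$P_n(x)\ge\frac{\max\{\Delta(x),\eta\}}{C_1Z_n}.\tag{13}$$
Lemma 2 and the bound $\underline\sigma_n\ge cn^{-1/2}$ then yield
$$e_n/\bar\sigma_n\ge\exp\{-\psi_n(2AC_1Z_n)-O(\log n)\}.\tag{14}$$

If $r_n>\eta_f$, then (2) is immediate for large $n$. Otherwise, at an improving step, (4) puts both $z$ and $x_{n+1}$ within $C\sqrt{r_n}$ of $x^*$. Lemma 6 gives $e_n/\bar\sigma_n\le Cr_n$, and (14) proves (2).

Suppose $x^*$ is never evaluated. Either there are infinitely many improving steps, or $r_n$ is eventually a positive constant. In both cases (2) holds infinitely often. The last claim follows from $\inf b_n>0$. ∎

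### A.4 Proofs of Theorem 2 and Proposition 1

Here $\sigma_n^2\asymp n^{\beta-1}$. We first note that
$$e_n\ge c\,\underline\sigma_n^2r_n.\tag{15}$$
In case 2 this is Lemma 6. In case 1, evaluate HEI at $x^*$. Use (8) if $P_n(x^*)\le r_n/(2R)$, and Lemma 2(a) with $t=4R$ otherwise.

Put $u_m=P_m(x_{m+1})+e_m/\bar\sigma_m$. By (15) and the restrictions on $\beta$, there is $\epsilon>0$ with
$$u_m\ge m^\epsilon r_m/Z_m.\tag{16}$$
The next lemma also counts steps whose outcome was almost known in advance.

**Lemma 7.** *At most $2M(Q,c\varepsilon)+1$ sufficiently late steps have $x_{m+1}\in Q$ and $u_m\ge\varepsilon$. Neither $c$ nor the starting time depends on $Q$ or $\varepsilon$.*

*Proof.* Let $i<j$ and $P=\max\{P_i(x_{i+1}),P_i(x_{j+1})\}$. The point $x_{j+1}$ was available at step $i$, so (8) gives
$$y_i^*-f(x_{j+1})-RP\le e_i\le y_i^*-y_{i+1}^*+C\bar\sigma_iP .$$
Hence $y_j^*-f(x_{j+1})\le C\bar\sigma_iP$. Apply (8) at step $j$, using $P_j\le P_i$ and $\bar\sigma_i\le C\bar\sigma_j$. This gives $u_j\le CP$.

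Group the steps in question into consecutive pairs $i<j$. From each pair choose a point with $P_i\ge c\varepsilon$. All points chosen from earlier pairs belong to $X_i$, so there are at most $M(Q,c\varepsilon)$ pairs. ∎

Cover $\Omega$ by unit cubes. By Lemma 7 and (12), some $m\in[n/2,n)$ has $u_m\le C/Z_n$. Thus (16) gives $r_n\to0$.

Fix a large $n$ and consider only steps $m\in[n/2,n)$. We may assume $r_n>\exp(-n^{2+2\nu/d})$, since otherwise there is nothing to prove.

**(i) Few steps fall very close to $x^*$.** By (13) and Lemma 3, each step satisfies $\Delta(x_{m+1})<2r_m$ or $P_m(x_{m+1})\ge c\Delta(x_{m+1})/Z_m$. By (16), both alternatives imply
$$u_m\ge c\,n^{-\nu/d}\Delta(x_{m+1}).\tag{17}$$
Fix $\alpha>1$, $\mu<\nu$ and $L>0$ with $\alpha+\nu/(dL)<\mu/2$. This is possible because $\nu>2$. Call a step *inner* if $\Delta(x_{m+1})\le n^{-L}$, and put $\delta_j=n^{-L\alpha^j}$ for $j\ge0$.

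The points with $\delta_{j+1}<\Delta\le\delta_j$ lie in a cube of side $\rho_j=C\sqrt{\delta_j}$. By (17), the corresponding steps have $u_m\ge c\,\delta_j^{\alpha+\nu/(dL)}$. For large $n$ this exceeds any fixed multiple of $\rho_j^\mu$, uniformly in $j$. Lemmas 4 and 7 allow only $O(1)$ such steps for each $j$. Only $O(\log n)$ indices have $\delta_j\ge r_n$, so there are $O(\log n)$ inner steps.

**(ii) Some step has a large ratio $\Delta/P_m$.** Put $t=c_2Z_n$, with $c_2$ chosen below. Call a step *promising* if
$$\Delta(x_{m+1})<2r_m\quad\text{or}\quad P_m(x_{m+1})\ge\Delta(x_{m+1})/t .$$
By (16), every promising step has $u_m\ge\Delta(x_{m+1})/t$.

For small $s\ge n^{-L}$, Lemma 7 and (12) bound the number of promising steps with $s/2<\Delta(x_{m+1})\le s$ by
$$Cs^{d/2-d/\nu}t^{d/\nu}+C\log n .$$
Sum over $s=\eta,\eta/2,\dots$, and fix $\eta$ sufficiently small. Since $d/2>d/\nu$, at most $Vt^{d/\nu}+O(\log^2n)$ promising steps have $n^{-L}<\Delta(x_{m+1})\le\eta$.

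Because $r_m\to0$, promising steps with $\Delta(x_{m+1})>\eta$ satisfy the second alternative. Lemma 5(b) with $w=\max(\Delta,\eta)$ bounds their number by $C_2Vt^{d/\nu}$, where $C_2$ is a model constant.

Choose $c_2$ so that $(C_2+1)c_2^{d/\nu}=1/5$. Including the inner steps, there are at most $n/5+O(\log^2n)$ promising steps. Hence some step $m\in[n/2,3n/4]$ is not promising.

**(iii) The large ratio persists.** At that step $x_{m+1}$ maximizes HEI, so Lemma 3 forces
$$P_m(x)\le B\Delta(x)/t\qquad\text{whenever }\Delta(x)>n^{-L}.\tag{18}$$
Also, (15), Lemma 2 and (10) give $r_m<n^{-L}/2$. Both inequalities persist at later steps, since $P_m$ and $r_m$ are nonincreasing.

Let $l<n$ be the last step that is not inner. By (i), $l\ge n-O(\log n)>m$. Apply Lemma 2(b) at $x_{l+1}$, using (18). Together with (15) and (9), this gives
$$r_n\le r_l\le\exp\{-\psi_l(t/(4AB))+O(\log n)\}.\tag{19}$$
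Lemma 1 gives $b_l\le Ab_n$. Therefore
$$\psi_l\big(t/(4AB)\big)\ge\psi_n\big(t/(4A^{3/2}B)\big)-O(\log^2n).$$
By (10), halving the argument of $\psi_n$ absorbs the logarithmic errors. This proves (3) with a model constant $c_0$. ∎

For Proposition 1, use $\psi_n(t)=t^2/(2\sigma_n^2)$. With $\phi$ the normal density, $\tau(z)=\int_0^\infty v\,\phi(z+v)\,dv$ lies between $c\phi(z)/(1+z)^2$ and $\phi(z)$ for $z\ge0$. Thus (9), (10) and Lemma 3 hold. Appendix A.3 then gives the lower bound. The argument for case 1 applies unchanged through (19), which gives the upper bound. ∎

### A.5 Proof of Theorem 3

The paths of $\zeta$ are locally in $H^s$ for every $s<\nu'$, so $f\in\mathcal H$ almost surely. Under a measurable sequential design, the conditional law of a Gaussian process is given by the usual fixed-design formulas (Bect et al., 2019).

Let $\delta_m=\min\{1,\operatorname{dist}(x_m,X_{m-1})\}$, with $\delta_1=1$. Repeated points may be ignored, and none of our methods produces them. Fix a smooth $\chi$ supported in the open unit ball, with $\chi(0)=0$ and $\partial_1\chi(0)=1$. The function $\chi((\cdot-x_m)/\delta_m)$ vanishes on $X_m$, and has norm $O(\delta_m^{-\nu'})$ in the kernel space of $\zeta$. Hence, given the first $m$ observations, $\partial_1f(x_m)$ is normal with standard deviation at least $c\,\delta_m^{\nu'-1}$.

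Almost surely, therefore, no evaluated point is stationary. By the Borel–Cantelli lemma, we also have $|\partial_1f(x_m)|\ge m^{-2}\delta_m^{\nu'-1}$ for all large $m$.

Now suppose Assumption 2 holds. The function $\hat f_m$ is uniformly Lipschitz and is at least $y_m^*$ on $X_m$. Thus (5) and (7) give $e_m\le C\bar\sigma_m\delta_{m+1}$. Combining this with (14) and (4),
$$\log\frac1{\Delta(x_{m+1})}\le2(\nu'-1)\,\psi_m(2AC_1Z_m)+O(\log m).$$
Taking the maximum over $m<n$ gives the stated upper bounds on $\log(1/r_n)$. Theorem 2 and Proposition 1 give the reverse bounds. ∎

### A.6 Proofs of Proposition 2 and Theorem 4

**Lemma 8.** *Let $h_n\to0$. Suppose that, for large $n$, $P_n\le C_3h_n^\nu$ on a fixed neighborhood of $x^*$ and $P_n(x_{n+1})\ge c_3h_n^\nu$. If $x^*$ is never evaluated, then*
$$c\le\limsup_n r_n/h_n^2\le C,$$
*where $c,C>0$ depend only on $c_3$, $C_3$, $f$ and the model.*

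*Proof.* By (5), some point of $X_n$ is within $Ch_n$ of $x^*$. Hence $r_n\le Ch_n^2$, and there are infinitely many improving steps.

At such a step, the best previous point $z$ and the new point $x_{n+1}$ lie in a cube $Q$ of side $Ch_n$ centered at $x^*$. Suppose $\|g\|\le1$ and $g|_{X_n}=0$. Then $|g|\le C_3h_n^\nu$ on $Q$. By (11) and Markov's inequality for the polynomial $\pi_Qg$, we have $|\nabla g|\le Ch_n^{\nu-1}$ on $Q$. Since $g(z)=0$,
$$c_3h_n^\nu\le P_n(x_{n+1})\le Ch_n^{\nu-1}|x_{n+1}-z|\le Ch_n^{\nu-1}\sqrt{r_n}.$$
Thus $r_n\ge ch_n^2$. ∎

Put $S_n=\max_\Omega P_n$. Lemma 5(a) with $w=1$ gives $S_n\ge cn^{-\nu/d}$ for every design.

*Proof of Proposition 2.* Under Condition 1, every step $m\le n$ has $P_m(x_{m+1})\ge A^{-2}\gamma S_n$. Lemma 5(b) with $w=1$ gives
$$cn^{-\nu/d}\le S_n\le C\gamma^{-1}n^{-\nu/d}.\tag{20}$$
Lemma 8 with $h_n=n^{-1/d}$ proves part 1. Together with Theorem 2, this rules out Condition 1 for $1\le\beta<1+2\nu/d$.

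If $\beta\ge1+2\nu/d$, then $\sigma_nS_n\ge c$. The argument of $\tau_n$ is therefore bounded at a maximizer of $P_n$. With (8), this gives
$$c\,\sigma_nS_n\le e_n\le r_n-r_{n+1}+C\sigma_nP_n(x_{n+1}).$$
Since $r_n-r_{n+1}\to0$, we obtain $P_n(x_{n+1})\ge cS_n$ for large $n$. Each of the finitely many earlier steps selects a new point, so it has $s_n(x_{n+1})>0$. Condition 1 follows. ∎

*Proof of Theorem 4.* Constants below do not depend on $\gamma$, although the meaning of "large $n$" may. By (20) and (5), $r_n\to0$. By (20), Lemma 3 also applies with $t\asymp1/S_n$.

A maximizer of $s_n$ is feasible and has $P_n\ge A^{-2}S_n$. Comparing it with $x_{n+1}$ through Lemma 3 shows that $\Delta(x_{n+1})<2r_n$ or $P_n(x_{n+1})\ge c\Delta(x_{n+1})S_n$. Once $2r_n\le\gamma$, feasibility gives in either case
$$P_n(x_{n+1})\ge c\{\gamma+\Delta(x_{n+1})\}S_n.\tag{21}$$
Apply Lemma 5(b) with $U=\Omega$ and $w=\gamma+\Delta$, for which $W\le V$. This improves (20) to $S_n\le Cn^{-\nu/d}$.

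Apply the same lemma with $U=\{\Delta\le\eta\}$. By (21), the number of steps $m\in[n/2,n)$ with $x_{m+1}\in U$ is at most $Cn\int_U\Delta^{-d/\nu}$. This is less than $n/4$ for a small $\eta$ independent of $\gamma$. Hence some such step has $\Delta(x_{m+1})>\eta$, and therefore
$$P_m(x_{m+1})\le S_m\le C\Delta(x_{m+1})\,n^{-\nu/d}.$$
By Lemma 3, every point feasible at step $m$ has $P_m(x)\le C\Delta(x)n^{-\nu/d}$. Every infeasible point has $P_m(x)\le A^2\gamma S_m$. Since $P_n\le P_m$,
$$P_n(x)\le C\{\gamma+\Delta(x)\}\,n^{-\nu/d}\qquad(x\in\Omega).$$
Together with (21), this verifies the hypotheses of Lemma 8 on the neighborhood $\{\Delta\le\gamma\}$, with $h_n=\gamma^{1/\nu}n^{-1/d}$. The theorem follows. ∎
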